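# A Least-Squares Proof of the Single-Stage Reformulation of the Two-Stage Robust Network Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchi-Levi, Wang and Wei (2019) showed that the two-stage robust minimum cost flow problem is equivalent to a single-stage problem with one linear constraint per cut and one per bounded integer node potential. Their setting has nonnegative integer arc costs, a polytope of scenarios, and balanced supplies and nonnegative capacities that are affine in the decision and the scenario. We give a short, self-contained proof of this theorem under the same assumptions. The proof minimizes one sum of squares over the capacity box. If the minimizer is not a feasible flow within budget, then thresholding its node imbalances gives a violated cut, or rescaling and rounding them gives a violated potential. No duality theorem, feasibility theorem, total unimodularity or residual network is used.

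*Key words:* robust optimization, two-stage models, network flows, least squares, node potentials

## 1. Introduction

A distributor that stocks its depots before a selling season needs to know whether every plausible pattern of orders can be served, and at what worst-case shipping cost. Once the orders arrive, shipping is a minimum cost flow problem. Choosing the stock levels against the worst pattern is an instance of the *two-stage robust minimum cost flow* (TRMCF) problem.

Simchi-Levi et al. (2019, Theorem 1) eliminate the second stage of this problem. They replace it with finitely many linear constraints, whose number does not depend on the uncertainty set. Their constraint generation algorithms and iteration bounds rest on this theorem, and its proof is the subject of this paper.

**Literature Review.** Atamtürk and Zhang (2007) characterized the feasible first-stage decisions in a network model with uncertain demand, which TRMCF extends. The earlier arguments relevant to the general reformulation fall into two groups.

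*Duality and Path Arguments:* The proof of Simchi-Levi et al. (2019) combines four classical results. The feasible flow theorem (Gale 1957) gives the cut constraints. Strong linear programming duality gives the cost constraints. Total unimodularity makes the potentials integral, and their interpretation as shortest path distances bounds them.

The shortest self-contained alternative we know is the textbook residual network argument (see Ahuja et al. 1993), which has three parts. Augmenting along paths yields a feasible flow or a violated cut. Canceling cycles shows that a cheapest flow has no negative residual cycle. Shortest path distances then exist and are attained on simple paths, so they form bounded integer potentials.

*Least-Squares Arguments:* Reading a certificate of infeasibility from a least-squares residual is a standard way to prove Farkas' lemma; see Dax (1997). Gopalakrishnan et al. (2011) use least squares within a minimum cost flow algorithm. The construction closest to ours is that of Liu (2021), who decides multicommodity feasibility by minimizing squared node imbalances and squared capacity violations, and who treats the imbalances as potentials. Extracting cuts from the level sets of a minimum-norm vector goes back to Fujishige (1980). Rounding down potentials is a standard device for difference constraints with integer data (see, e.g., Murota 2003). Trabelsi (2026) certifies maximum flows by rounded potentials in which a gap encodes a saturated cut. His existence proof uses residual shortest paths and a minimum cut.

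**Main Contribution.** The theorem and the general devices above are not new. Our contribution is a proof in which a single minimizer yields feasibility, duality, integrality and the bound on the potentials. The step that makes this possible, which we have not seen used for this purpose, is a covering argument. Under the cut constraints, the range of the node imbalances is covered by one interval per arc, of length equal to the arc cost times the budget overrun. With no overrun, this forces the flow to be feasible. With a positive overrun, it bounds the potentials.

This argument replaces all four results cited in the original proof, and all three parts of the textbook proof. It varies the flow on one arc at a time and never considers a path or a cycle. Its only analytic inputs are the existence of a minimum on a compact set and the sign of a partial derivative at that minimum.

**Notation.** We write $a^+=\max\{a,0\}$ and $\mathbb N=\{0,1,2,\dots\}$. Inequalities, positive parts and floors act on vectors entry by entry. The norm is Euclidean, and $\mathbf 1$ is the all-ones vector.

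## 2. The Model

We use the model of Simchi-Levi et al. (2019). A directed network has $n$ nodes and a set $\mathcal A$ of $m$ arcs. Its incidence matrix $\mathbf N$ satisfies $(\mathbf N^T\mathbf p)_{ij}=p_i-p_j$ for $(i,j)\in\mathcal A$, so $\mathbf N^T\mathbf 1=\mathbf 0$. A decision $\mathbf x$ is chosen from a nonempty set $\mathcal X$, and then a scenario $\boldsymbol\zeta\in\mathcal U$ is revealed. Together they determine supplies $\mathbf b(\mathbf x,\boldsymbol\zeta)\in\mathbb R^n$ and capacities $\mathbf u(\mathbf x,\boldsymbol\zeta)\in\mathbb R^m$.

**Assumption 1.** *The uncertainty set $\mathcal U$ is a nonempty polytope.*

**Assumption 2.** *The maps $\mathbf b$ and $\mathbf u$ are affine in the pair $(\mathbf x,\boldsymbol\zeta)$. On $\mathcal X\times\mathcal U$ they satisfy $\mathbf 1^T\mathbf b=0$ and $\mathbf u\ge\mathbf 0$.*

**Assumption 3.** *The vector $\mathbf f$ of arc costs belongs to $\mathbb N^m$.*

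The second-stage cost is

$$
\Pi(\mathbf x,\boldsymbol\zeta)=\min\{\mathbf f^T\mathbf y:\ \mathbf N\mathbf y=\mathbf b(\mathbf x,\boldsymbol\zeta),\ \mathbf 0\le\mathbf y\le\mathbf u(\mathbf x,\boldsymbol\zeta)\}. \tag{1}
$$

It equals $+\infty$ if there is no feasible flow, and is otherwise attained by compactness. The TRMCF problem is

$$
\min_{\mathbf x\in\mathcal X,\ \delta\in\mathbb R}\{\mathbf c^T\mathbf x+\delta:\ \Pi(\mathbf x,\boldsymbol\zeta)\le\delta\ \text{ for all }\boldsymbol\zeta\in\mathcal U\}. \tag{2}
$$

When $(\mathbf x,\boldsymbol\zeta)$ is fixed, we drop it from the notation and put

$$
h(\mathbf p)=\mathbf b^T\mathbf p-\mathbf u^T(\mathbf N^T\mathbf p)^+,\qquad
g(\mathbf p)=\mathbf b^T\mathbf p-\mathbf u^T(\mathbf N^T\mathbf p-\mathbf f)^+. \tag{3}
$$

Maximizing $g$ over $\mathbb R^n$ is the dual of (1) with the capacity multipliers eliminated. The original theorem allows any upper bound on the potentials that leaves the value of this dual unchanged. Accordingly, we call $\mathbf p^{\max}\ge\mathbf 0$ *valid* if

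$$
\max_{\mathbf p\in\mathbb R^n,\ \mathbf 0\le\mathbf p\le\mathbf p^{\max}}g(\mathbf p)=\sup_{\mathbf p\in\mathbb R^n}g(\mathbf p) \tag{4}
$$

for every $(\mathbf x,\boldsymbol\zeta)\in\mathcal X\times\mathcal U$ with $\Pi<\infty$. The default choice is $\mathbf p^{\max}=K\mathbf 1$, where

$$
K=\sum_{(i,j)\in\mathcal A}f_{ij}.
$$

Its validity is part of what we prove.

## 3. TRMCF Reformulation

The main argument is in §3.1, which treats one scenario and the default bound. In §3.2 we pass to every valid bound and to the whole uncertainty set.

### 3.1. A Single Scenario

Fix $(\mathbf x,\boldsymbol\zeta)\in\mathcal X\times\mathcal U$. Let $\mathbf 0\le\mathbf y\le\mathbf u$, and let $\mathbf e=\mathbf b-\mathbf N\mathbf y$ be the vector of node imbalances. Note that $\mathbf 1^T\mathbf e=0$.

We say that $\mathbf y$ *fits* $\mathbf r\in\mathbb R^m$ if $y_{ij}=u_{ij}$ wherever $r_{ij}>0$ and $y_{ij}=0$ wherever $r_{ij}<0$. Comparing term by term shows that $\mathbf y^T\mathbf r\le\mathbf u^T\mathbf r^+$, with equality exactly when $\mathbf y$ fits $\mathbf r$. Substituting $\mathbf b=\mathbf e+\mathbf N\mathbf y$ in (3) therefore gives, for all $\mathbf p\in\mathbb R^n$,

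$$
h(\mathbf p)\le\mathbf e^T\mathbf p,\quad\text{with equality iff $\mathbf y$ fits }\mathbf N^T\mathbf p, \tag{5a}
$$

$$
g(\mathbf p)\le\mathbf e^T\mathbf p+\mathbf f^T\mathbf y,\quad\text{with equality iff $\mathbf y$ fits }\mathbf N^T\mathbf p-\mathbf f. \tag{5b}
$$

Fitting survives rounding: for $\boldsymbol\pi\in\mathbb R^n$,

$$
\mathbf y\text{ fits }\mathbf N^T\boldsymbol\pi-\mathbf f\quad\Longrightarrow\quad\mathbf y\text{ fits }\mathbf N^T\lfloor\boldsymbol\pi\rfloor-\mathbf f. \tag{6}
$$

Indeed, each entry of the second vector is an integer at distance less than one from the corresponding entry of the first. If it is nonzero, the two entries have the same sign.

**Proposition 1.** *Under Assumptions 2 and 3, a real number $\delta$ satisfies $\Pi\le\delta$ if and only if*

$$
h(\mathbf p)\le0\quad\text{for all }\mathbf p\in\{0,1\}^n, \tag{7a}
$$

$$
g(\mathbf p)\le\delta\quad\text{for all }\mathbf p\in\{0,1,\dots,K\}^n. \tag{7b}
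$$

*Proof of Proposition 1.* If $\Pi\le\delta$, apply (5) to an optimal flow, for which $\mathbf e=\mathbf 0$.

Conversely, assume (7). Let $\mathbf y$ solve

$$
\min_{\mathbf 0\le\mathbf y\le\mathbf u}\ \tfrac12\|\mathbf b-\mathbf N\mathbf y\|^2+\tfrac12\big((\mathbf f^T\mathbf y-\delta)^+\big)^2. \tag{8}
$$

Let $\mathbf e$ be its imbalance vector and $\lambda=(\mathbf f^T\mathbf y-\delta)^+$ its budget overrun. We must show that both vanish.

The objective of (8) is differentiable, and its negative gradient at $\mathbf y$ is $\mathbf N^T\mathbf e-\lambda\mathbf f$. No change in a single coordinate can lower the objective, so

$$
\mathbf y\text{ fits }\mathbf N^T\mathbf e-\lambda\mathbf f. \tag{9}
$$

Write $\alpha=\min_i e_i$ and $\beta=\max_i e_i$.

*Step 1: $\beta-\alpha\le\lambda K$.* The intervals $[e_j,\ e_j+\lambda f_{ij}]$, for $(i,j)\in\mathcal A$, have total length $\lambda K$. It suffices to show that they cover $(\alpha,\beta)$. Suppose they miss some $t\in(\alpha,\beta)$, and let $\mathbf p$ be the indicator vector of $\mathcal S=\{i:e_i>t\}$.

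- An arc $(i,j)$ leaving $\mathcal S$ has $e_j\le t$, and hence $e_j+\lambda f_{ij}<t<e_i$. By (9), $y_{ij}=u_{ij}$.
- An arc $(i,j)$ entering $\mathcal S$ has $e_i<e_j\le e_j+\lambda f_{ij}$. By (9), $y_{ij}=0$.

Thus $\mathbf y$ fits $\mathbf N^T\mathbf p$, and (5a) gives $h(\mathbf p)=\sum_{i\in\mathcal S}e_i$. Both $\mathcal S$ and its complement are nonempty, and the entries of $\mathbf e$ in $\mathcal S$ exceed all the others. Their mean therefore exceeds the overall mean, which is zero. So $h(\mathbf p)>0$, contradicting (7a).

*Step 2: $\lambda=0$.* Suppose $\lambda>0$, and set

$$
\mathbf p=\big\lfloor(\mathbf e-\alpha\mathbf 1)/\lambda\big\rfloor.
$$

By Step 1, $\mathbf p\in\{0,\dots,K\}^n$. By (9), (6) and $\mathbf N^T\mathbf 1=\mathbf 0$, the vector $\mathbf y$ fits $\mathbf N^T\mathbf p-\mathbf f$. With $k=\lfloor-\alpha/\lambda\rfloor$, we have $p_i\ge k$ when $e_i\ge0$ and $p_i\le k$ when $e_i\le0$. Hence $\mathbf e^T\mathbf p=\sum_i e_i(p_i-k)\ge0$, and (5b) gives

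$$
g(\mathbf p)=\mathbf e^T\mathbf p+\mathbf f^T\mathbf y\ \ge\ \mathbf f^T\mathbf y=\delta+\lambda>\delta,
$$

contradicting (7b).

Since $\lambda=0$, Step 1 shows that the entries of $\mathbf e$ are all equal. They sum to zero, so $\mathbf e=\mathbf 0$. Thus $\mathbf y$ is a feasible flow of cost at most $\delta$. □

### 3.2. The Single-Stage Problem

For a vector $\mathbf p^{\max}\ge\mathbf 0$, let $\mathcal P=\{\mathbf p\in\mathbb N^n:\mathbf p\le\mathbf p^{\max}\}$.

**Proposition 2.** *Under Assumptions 2 and 3, the bound $K\mathbf 1$ is valid. For every valid $\mathbf p^{\max}$, Proposition 1 also holds with $\mathcal P$ in place of $\{0,\dots,K\}^n$.*

*Proof of Proposition 2.* Let $\delta_0$ be the maximum of $g$ on $\{0,\dots,K\}^n$. By Proposition 1, condition (7a) implies $\Pi\le\delta_0$, and $\Pi<\infty$ implies (7a). So if $\Pi=\infty$, both sides of the claimed equivalence fail.

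Now let $\Pi<\infty$, so that (7a) holds, and let $\mathbf y$ be an optimal flow. By (5b), $\sup g\le\Pi\le\delta_0$. Hence $\sup g=\Pi=\delta_0$, which shows that $K\mathbf 1$ is valid.

If $\mathbf p^{\max}$ is valid, some $\boldsymbol\pi$ with $\mathbf 0\le\boldsymbol\pi\le\mathbf p^{\max}$ has $g(\boldsymbol\pi)=\Pi=\mathbf f^T\mathbf y$. This is equality in (5b), and by (6) equality persists at $\lfloor\boldsymbol\pi\rfloor\in\mathcal P$. Therefore $\max_{\mathcal P}g=\Pi$, which gives the equivalence. □

We now restore the arguments $(\mathbf x,\boldsymbol\zeta)$. Fix any $\mathbf x_0\in\mathcal X$. By Assumption 1, for each $\mathbf p$ we can choose

$$
\tilde{\boldsymbol\zeta}^{\mathbf p}\in\arg\max_{\boldsymbol\zeta\in\mathcal U}h(\mathbf p;\mathbf x_0,\boldsymbol\zeta),\qquad
\boldsymbol\zeta^{\mathbf p}\in\arg\max_{\boldsymbol\zeta\in\mathcal U}g(\mathbf p;\mathbf x_0,\boldsymbol\zeta). \tag{10}
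$$

**Theorem 1** (Simchi-Levi et al. 2019). *Let Assumptions 1–3 hold, and let $\mathbf p^{\max}$ be $K\mathbf 1$ or any other valid bound. Then problem (2) has the same feasible pairs $(\mathbf x,\delta)$, and hence the same optimal value and solutions, as*

$$
\min_{\mathbf x\in\mathcal X,\ \delta}\quad\mathbf c^T\mathbf x+\delta \tag{11a}
$$

$$
\text{s.t.}\quad\mathbf b(\mathbf x,\tilde{\boldsymbol\zeta}^{\mathbf p})^T\mathbf p-\mathbf u(\mathbf x,\tilde{\boldsymbol\zeta}^{\mathbf p})^T(\mathbf N^T\mathbf p)^+\le0,\qquad\forall\,\mathbf p\in\{0,1\}^n, \tag{11b}
$$

$$
\mathbf b(\mathbf x,\boldsymbol\zeta^{\mathbf p})^T\mathbf p-\mathbf u(\mathbf x,\boldsymbol\zeta^{\mathbf p})^T(\mathbf N^T\mathbf p-\mathbf f)^+\le\delta,\qquad\forall\,\mathbf p\in\mathbb N^n,\ \mathbf p\le\mathbf p^{\max}. \tag{11c}
$$

*Proof of Theorem 1.* This last step is the separability observation of the original paper. Let $\mathbf x\in\mathcal X$. By Propositions 1 and 2, the pair $(\mathbf x,\delta)$ is feasible for (2) exactly when

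$$
\max_{\boldsymbol\zeta\in\mathcal U}h(\mathbf p;\mathbf x,\boldsymbol\zeta)\le0\quad\forall\,\mathbf p\in\{0,1\}^n,\qquad
\max_{\boldsymbol\zeta\in\mathcal U}g(\mathbf p;\mathbf x,\boldsymbol\zeta)\le\delta\quad\forall\,\mathbf p\in\mathcal P.
$$

For fixed $\mathbf p$, both $h$ and $g$ are affine in $(\mathbf x,\boldsymbol\zeta)$. Replacing $\mathbf x_0$ by $\mathbf x$ thus changes them by amounts independent of $\boldsymbol\zeta$. The maxima are therefore attained at the scenarios (10), which gives (11b) and (11c). □

The two special cases noted by Simchi-Levi et al. (2019) follow directly.

**Corollary 1.** *In the setting of Theorem 1:*

1. *If $\mathbf f=\mathbf 0$, the variable $\delta$ and the constraints (11c) can be removed.*
2. *If $\Pi<\infty$ throughout $\mathcal X\times\mathcal U$, the constraints (11b) can be removed.*

*Proof.* In the first case $K=0$, and (11c) with the default bound reads $0\le\delta$. In the second case (5a), applied to a feasible flow, shows that (11b) holds for every $\mathbf x\in\mathcal X$. □

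## 4. Numerical Examples

Two small instances show how the minimizer of (8) exposes a violated constraint. Both have three nodes, arcs $(1,2)$ and $(2,3)$, costs $\mathbf f=(1,2)$ and supplies $\mathbf b=(1,0,-1)$. Thus $K=3$.

### 4.1. Insufficient Capacity

Let $\mathbf u=(2,\tfrac12)$ and $\delta=3$. The minimizer is $\mathbf y=(\tfrac34,\tfrac12)$, with $\mathbf e=(\tfrac14,\tfrac14,-\tfrac12)$ and $\lambda=0$. The intervals of Step 1 are single points and miss $t=0$. Thresholding at this level gives $\mathbf p=(1,1,0)$, for which $h(\mathbf p)=\tfrac12>0$.

### 4.2. Insufficient Budget

Let $\mathbf u=(2,2)$ and $\delta=2$. The minimizer is $\mathbf y=\tfrac1{17}(13,12)$, with $\mathbf e=\tfrac1{17}(4,1,-5)$ and $\lambda=\tfrac3{17}$. The intervals $[\tfrac1{17},\tfrac4{17}]$ and $[-\tfrac5{17},\tfrac1{17}]$ cover the range of $\mathbf e$. Step 2 gives $\mathbf p=(3,2,0)$, for which $g(\mathbf p)=3>\delta$.

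Here all cut constraints hold. Since $g(\mathbf p)\le p_1-p_3$, no vector in $\{0,1,2\}^3$ detects the overrun. The bound $K$ therefore cannot be replaced by $K-1$ in general.

## 5. Conclusion

We have proved the single-stage reformulation of the TRMCF problem, under its original assumptions and for every valid bound on the potentials, from one least-squares problem. The cut constraints limit the spread of the imbalances to $K$ times the budget overrun. The potential constraints force that overrun to be zero. Together they show that the least-squares minimizer is itself the required second-stage flow.
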